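# Sigmoidal networks that stay isometric: universality and its price

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network has dynamical isometry when all singular values of its input-output Jacobian are close to 1. Random sigmoidal networks reach this state by working almost linearly, and in fixed dimension a nearly isometric diffeomorphism must be nearly affine. We ask what a wide sigmoidal network can compute if its weights are free but it must stay isometric on its data. We study tanh networks with scaled orthogonal weights, width equal to the input dimension $N$, and unrestricted depth. For any data distribution with an exponential moment, an affine readout of such a network can approximate any Lipschitz function with $k$ outputs, provided $N/k$ exceeds a squared logarithm. The worst singular value stays within $\tilde O(\sqrt{k/N})$ of 1, in root mean square over the data. The logarithms involve the width, the accuracy, the data scale and the Lipschitz constant. For Gaussian data, this rate is optimal up to logarithms among all injective $C^1$ maps. For Gaussian data and targets that depend on a fixed number of coordinates, we also characterize what the output neurons can represent without a readout. As the width grows and the distortion vanishes, the limits are exactly the 1-Lipschitz functions.

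## 1 Introduction

Orthogonal initialization lets deep linear networks learn in a number of epochs that does not grow with depth [1]. The property responsible, dynamical isometry, was carried over to nonlinear networks by Pennington, Schoenholz and Ganguli [2]. They found that random sigmoidal networks with orthogonal weights can have it, while random ReLU networks cannot. They also observed that isometry can persist for some time during training, while the accuracy improves.

Their route to isometry is to shrink the pre-activations until almost every neuron is in its linear regime [2, 3]. Other results suggest that this is unavoidable. A network with weight matrices of norm at most 1 and monotone 1-Lipschitz activations is linear if its gradient has norm 1 almost everywhere [4]. In fixed dimension, a map whose Jacobian is close to the rotation group is close to one rigid motion [5, 6]. Work that seeks both isometry and expressivity has therefore replaced the sigmoid by activations that fold space, such as sorting [4, 7].

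This leaves open whether an isometric sigmoidal network can represent anything strongly nonlinear, at any stage of training. We separate three questions. Which functions can be read out of such a network? How much isometry must be given up for $k$ nonlinear outputs? Which functions can the output neurons represent with no amplification by a readout? Results 1, 2 and 3 address these in turn, under the assumptions stated with them. They concern what weights exist, and make no claim about depth or about what gradient descent finds.

## 2 Theoretical Results

We first fix a measure of isometry and review related work. We then describe the construction and state the results. Complete proofs are in the supplemental material.

### 2.1 Problem setup

An *orthogonal tanh network* is a map $f:\mathbb R^N\to\mathbb R^N$ given by
$$\mathbf h^1=W^1x+b^1,\qquad \mathbf h^{l+1}=W^{l+1}\tanh(\mathbf h^l)+b^{l+1},\qquad f(x)=\mathbf h^{L+1},\tag{1}$$
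where $W^l=\sigma_lO^l$ with $\sigma_l>0$ and $O^l$ orthogonal. This is the architecture of [2], with the weights, scales and biases now free. Write $J^l=\partial\mathbf h^l/\partial x$ and $J=J^{L+1}$.

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a square matrix $A$, set
$$\kappa(A)=\max\{\|A\|,\|A^{-1}\|\}.$$
All singular values of $A$ lie in $[1/\kappa,\kappa]$, and $\kappa(AB)\le\kappa(A)\kappa(B)$. For a random input $X$, the *distortion* and *layerwise distortion* are
$$\epsilon(f)=\big\|\kappa(J(X))-1\big\|_{L^2},\qquad \epsilon_*(f)=\inf\Big\|\max_{l\le L+1}\kappa\big(c_lJ^l(X)\big)-1\Big\|_{L^2}.\tag{2}$$
The infimum is over constants $c_l>0$ with $c_{L+1}=1$, so $\epsilon\le\epsilon_*$. Both quantities measure the worst singular value. When $\epsilon_*$ is small, each backpropagation operator $J(J^l)^{-1}$ is also nearly isometric on the data, up to a scalar that does not depend on the input.

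The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 Review of rigidity and flexibility

The rigidity theorems of John [5] and of Friesecke, James and Müller [6] have constants that depend on the dimension. The second has been used to show that nearly isometric representations are identifiable up to linear maps and a small error [8].

The closest results we know on high-dimensional flexibility are due to Matoušková [9] and Kalton [10]. A map of the unit ball with distortion $\epsilon$ at every point can be at uniform distance of order $\epsilon\log N$ from every isometry, and no further. This becomes a large effect at $\epsilon\approx1/\log N$. We require isometry only on the data, and prescribe the output functions at $\epsilon\approx N^{-1/2}$.

Several of our tools are borrowed. The spirals behind Result 3 are Nash's [11]. Approximating flows through Lie brackets is standard in control theory and has been applied to deep networks [12, 13]. We adapt it to eqn. (1) while controlling the Jacobian at every layer. Hiding a number in many small, dithered changes of other coordinates resembles quantization watermarking [14], and the random phases are used as in random Fourier features [15].

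### 2.3 Emptying a coordinate

The main step is to move the data into a very thin slab $\{y\approx0\}$ while barely changing any tangent vector's length. Here is an informal outline.

Take one coordinate $y$ and a block $z$ of $n$ other coordinates, and define
$$\Phi(z)=\sqrt{2/n}\,\sum_{i=1}^n\sin z_i .\tag{3}$$
At a typical point, $|\nabla\Phi|\approx1$ and $\|\nabla^2\Phi\|\le\sqrt{2/n}$. Locally, $\Phi$ therefore behaves like another Cartesian coordinate. The flow
$$\dot y=\Phi(z),\qquad \dot z=-y\,\nabla\Phi(z)\tag{4}$$
rotates $y$ into $\Phi$, and a quarter turn exchanges them. The symmetric part of the derivative of this vector field is only $-y\nabla^2\Phi$.

Unlike a Cartesian coordinate, $\Phi$ can be made thin. With random phases $\alpha$, the function $\tau\Phi(z/\tau+\alpha)$ still has a gradient of length about 1, but its value at any fixed $z$ is typically $O(\tau)$. Taking $\tau$ to be half the current spread of $y$ halves that spread, at distortion about $n^{-1/2}$.

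We repeat the exchange $m$ times with fresh blocks. The distortions do not accumulate, because each exchange deposits the incoming tangent direction in a block that is never touched again. Emptying $k$ coordinates allows $n\approx N/(km)$. We thus obtain thickness $2^{-m}$ at distortion about $\sqrt{km/N}$. A gentle shear then writes the target into the empty coordinates.

### 2.4 Arbitrary targets

**Result 1.** *Let $X$ be any random vector in $\mathbb R^N$ with $\mathbb E\,e^{|X|/R}\le2$, where $R\ge1$. Let $G:\mathbb R^N\to\mathbb R^k$ be 1-Lipschitz, let $0<\eta\le1$, and put $\ell=\log(2NR/\eta)$. If $N\ge Ck\ell^2$, there are an orthogonal tanh network $f$ and an affine map $A:\mathbb R^N\to\mathbb R^k$ such that*
$$\|A(f(X))-G(X)\|_{L^2}\le\eta,\qquad \epsilon_*(f)\le C\sqrt{\frac{k\,\ell\,\log(2k\ell)}{N}}.\tag{5}$$
*The linear part of $A$ selects $k$ outputs and multiplies them by a common gain of at most $\sqrt N$.*

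The data need not have a density or independent coordinates. For a $\Lambda$-Lipschitz target with $\Lambda\geq1$, apply the result to $G/\Lambda$ with accuracy $\eta/\Lambda$. This adds $\log\Lambda$ to $\ell$ and multiplies the gain by $\Lambda$.

### 2.5 The price of $k$ outputs

The next result applies to any injective architecture and any readout.

**Result 2.** *Let $X$ be standard Gaussian in $\mathbb R^N$ and let $G(x)=(\max(x_i,0))_{i\le k}$. Let $f:\mathbb R^N\to\mathbb R^N$ be injective and $C^1$. Suppose that $\mathbb E|A(f(X))-G(X)|^2\le k\eta^2$ for an affine map $A$ and some $0<\eta<1/256$. Then*
$$\epsilon(f)^2\ \ge\ \frac{k}{4N}\log\frac1{256\,\eta}.\tag{6}$$

Standard Gaussian data satisfy the hypothesis of Result 1 with $R=2\sqrt N$. For $\eta\le1/N$ and $N\ge Ck\ell^2$, we then have $\ell\asymp\log(1/\eta)$. In this range the distortion needed for the worst target is
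$$\sqrt{\frac{k\log(1/\eta)}{N}},$$
up to constants and the factor $\sqrt{\log(2k\ell)}$.

### 2.6 Outputs without amplification

The readout in Result 1 amplifies a small signal. For targets of finitely many variables, this can be avoided.

**Result 3.** *Fix $d$ and $k$, and let $G:\mathbb R^d\to\mathbb R^k$ be square integrable for the standard Gaussian measure. Let $X$ be standard Gaussian in $\mathbb R^N$. The following are equivalent.*

1. *There are orthogonal tanh networks $f_N$ such that, as $N\to\infty$, $\epsilon_*(f_N)\to0$ and the $L^2$ distance between the first $k$ outputs of $f_N(X)$ and $G(X_1,\dots,X_d)$ tends to 0.*
2. *$G$ agrees almost everywhere with a 1-Lipschitz function.*

For these targets, bounding the singular values from below as well as from above imposes no further restriction in the wide limit.

## 3 Examples

Both examples use standard Gaussian data.

**Example 1 (any Boolean function).** Let $g:\{\pm1\}^N\to\{\pm1\}$ be arbitrary, for instance parity. The function
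$$G(x)=g(\operatorname{sign}x)\,\min\{1,\ N^3\min_i|x_i|\}$$
is $N^3$-Lipschitz. It equals $g(\operatorname{sign}x)$ outside a set of probability at most $N^{-2}$. Apply Result 1 to $G/N^3$ with $\eta=N^{-4}$. For large $N$, an affine readout then computes $g(\operatorname{sign}X)$ to $L^2$ error $2/N$, with
$$\epsilon_*\le C\sqrt{\log N\,\log\log N/N}.$$

**Example 2 (a fold).** By Result 3, one output neuron can converge to $|X_1|$ while $\epsilon_*\to0$. Every network in the sequence is a diffeomorphism onto its image with monotone activations. This is consistent with [4], which assumes exact norm preservation almost everywhere and weight norms at most 1.

## 4 Discussion

The sigmoidal networks of [2] are isometric because they are nearly linear, but isometry does not restrict a small number of readouts to nearly linear functions. With free weights and depth, the same architecture approximates arbitrary Lipschitz targets while every layer stays nearly isometric on the data, up to scale. The relevant quantity is the ratio $k/N$. Distortion can vanish when this ratio is smaller than an inverse squared logarithm. For Gaussian data, injective maps and accurate ReLU targets, distortion cannot vanish when the ratio stays bounded below.

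Our construction gives no useful bound on depth, and its isometry holds on the data rather than at every input. The upper and lower bounds differ by logarithms. Result 3 does not cover targets that depend on a growing number of coordinates. It would be especially interesting to know whether training with an isometry penalty creates thin directions like those of Section 2.3.

---

# Supplemental Material

## S1 One exchange

With $\Phi$ as in eqn. (3), put
$$\rho(z)=|\nabla\Phi(z)|^2=1+\frac1n\sum_i\cos2z_i .$$
Everywhere, $|\Phi|\le\sqrt{2n}$, $0\le\rho\le2$ and $\|\nabla^2\Phi\|\le\sqrt{2/n}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $P_t$ be the flow on $\mathbb R\times\mathbb R^n$ of
$$V(y,z)=\chi(y/\sqrt n)\,\big(\Phi(z),\,-y\nabla\Phi(z)\big).$$
For a point $(y,z)$, define
$$r=|y|+|\Phi(z)|,\qquad \zeta=r/\sqrt n+|\rho(z)-1| .$$

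**Result 4.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that the following hold for $|t|\le\pi/2$.*

*(a) At every point, $\kappa(DP_t)\le C_1$, and $P_t$ moves the point by at most $C_1\sqrt n$.*

*(b) If $\zeta\le c_1$ at $(y,z)$, then $\zeta(P_t(y,z))\le C_1\zeta$ and $\kappa(DP_t(y,z))\le1+C_1r/\sqrt n$.*

*(c) If also $t=\pm\pi/2$, the first coordinate $y(t)$ of $P_t(y,z)$ satisfies*
$$|y(t)|\le|\Phi(z)|+C_1\zeta r,\qquad |\partial y(t)/\partial y|\le C_1\zeta .$$

*Proof.* The bounds on $\Phi$ give $|V|\le C\sqrt n$ and $\|DV\|\le C$ everywhere. This proves (a).

In the rest of the proof, $r$ and $\zeta$ denote initial values. Put $\varphi(t)=\Phi(z(t))$. While $|y(t)|\le\sqrt n$, we have $\dot y=\varphi$ and $\dot\varphi=-\rho y$. Hence
$$\Big|\frac{d}{dt}(y^2+\varphi^2)\Big|=2\,|(1-\rho)y\varphi|\le y^2+\varphi^2,$$
and so $|y(t)|+|\varphi(t)|\le4r$. With $c_1=1/8$, the trajectory stays in the region where $\chi=1$. Moreover,
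$$|\dot\rho|=2\,|y\,\nabla\Phi^T\nabla^2\Phi\,\nabla\Phi|\le Cr/\sqrt n .$$
These two bounds give the estimate on $\zeta$.

A tangent vector $(u,w)$ evolves by
$$\dot u=\nabla\Phi\cdot w,\qquad \dot w=-u\nabla\Phi-y\nabla^2\Phi\,w .$$
Therefore
$$\Big|\frac d{dt}(u^2+|w|^2)\Big|=2\,|y\,w^T\nabla^2\Phi\,w|\le\frac{Cr}{\sqrt n}\,|w|^2,$$
which completes (b).

Differentiating once more gives
$$\ddot y+y=(1-\rho)y,\qquad \ddot u+u=(1-\rho)u-2y\,\nabla\Phi^T\nabla^2\Phi\,w .$$
The first right-hand side is $O(\zeta r)$, and the initial data are $(y,\Phi(z))$. For the initial tangent vector $(1,0)$, the second right-hand side is $O(\zeta)$, and the initial data are $(u,\dot u)=(1,0)$. Variation of constants at $t=\pm\pi/2$ gives (c). ∎

## S2 Many exchanges

A *ladder* consists of one coordinate $y$, called its head, and $m$ blocks $z^1,\dots,z^m$ of $n$ coordinates each. Fix $\tau_0>0$, put $\tau_j=2^{-j}\tau_0$, and give block $j$ a phase vector $\alpha^j\in\mathbb R^n$.

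Step $j$ applies $P_t$, for $0\le t\le\pi/2$, in the rescaled coordinates
$$(y/\tau_j,\ z^j/\tau_j+\alpha^j)$$
and leaves all other coordinates fixed. The rescaling does not change the Jacobian.

Run steps $1,\dots,m$ in order, simultaneously on $k$ disjoint ladders in $\mathbb R^N$. This defines a flow $S_t$ for $0\le t\le m\pi/2$. Call its final map $S$.

For an input $x$, let $M(x)$ be the maximum of 1 and the $km$ numbers $|\Phi(z^j/\tau_j+\alpha^j)|$. Let $c_0$ be a small absolute constant. Call $x$ *good* if

- every head satisfies $|y|\le\tau_0$;
- $M(x)\le c_0\sqrt n$;
- every block satisfies $|\rho(z^j/\tau_j+\alpha^j)-1|\le c_0$.

**Result 5.** *If $c_0$ is small enough, the following hold for all choices of phases.*

*(a) For all $x$ and $t$, $\kappa(DS_t(x))\le C_1^m$ and $|S(x)-x|\le C_1\tau_0\sqrt{kn}$.*

*(b) If $x$ is good, every head of $S(x)$ has absolute value at most $2M(x)\tau_m$, and*
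$$\sup_t\kappa(DS_t(x))\le1+CM(x)/\sqrt n .$$

*(c) If $x$ and $x'$ are good, then $|x-x'|\le C|S(x)-S(x')|$.*

*Proof.* The ladders act on disjoint coordinates, so it suffices to treat one. Part (a) follows from Result 4(a) and $\sum_{j\ge1}\tau_j\le\tau_0$.

*The head.* Let $y_j$ be the head after step $j$. We show by induction that $|y_j|\le2M\tau_j$. This holds for $j=0$ because $M\geq1$.

Block $j$ is untouched before step $j$. In the coordinates of that step, the starting point therefore has $r\le5M$ and $\zeta\le6c_0$. For small $c_0$, Result 4(c) gives
$$|y_j|/\tau_j\le M+30\,C_1c_0M\le2M .$$

*The Jacobian.* Let $K_j$ be the Jacobian of step $j$ on the variables $(y,z^j)$. By Result 4, for small $c_0$,
$$\kappa(K_j)\le1+\delta_0,\qquad \delta_0=5C_1M/\sqrt n\le1,$$
and the head-to-head entry of $K_j$ has absolute value at most $1/2$.

Take a tangent vector $v=(u_0,v_1,\dots,v_m)$ and define $(u_j,w_j)=K_j(u_{j-1},v_j)$. Then
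$$|u_j|\le\tfrac12|u_{j-1}|+2|v_j| .$$
Young's convolution inequality gives $\sum_ju_j^2\le C|v|^2$. The changes in squared length telescope, so
$$\big|\,|DS\,v|^2-|v|^2\big|\le\sum_j\big|\,|K_j(u_{j-1},v_j)|^2-|(u_{j-1},v_j)|^2\big|\le3\delta_0\sum_j\big(u_{j-1}^2+|v_j|^2\big)\le C\delta_0|v|^2 .$$
The same calculation applies partway through a step, since it uses the bound $1/2$ only for earlier, completed steps. For small $c_0$ we have $C\delta_0\le1/2$, and (b) follows.

*The inverse.* Let $\tilde z^j$ be the final value of block $j$. Use primes for the trajectory of $x'$ and $\Delta$ for differences between the two trajectories.

In the coordinates of step $j$, the point $(y_j,\tilde z^j)$ has $\zeta\le6C_1c_0$. Both rescaled heads have absolute value at most $2c_0\sqrt n$. Thus $\zeta\le(6C_1+2)c_0$ on the whole segment from $(y_j,\tilde z^j)$ to $(y_j',\tilde z^j)$.

For small $c_0$, Result 4(c) with $t=-\pi/2$ shows that the inverse step has head-to-head derivative at most $1/2$ in absolute value on this segment. Move first along the segment, and then change $\tilde z^j$ using the global bound in Result 4(a). This gives
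$$|\Delta y_{j-1}|\le\tfrac12|\Delta y_j|+C_1|\Delta\tilde z^j|,\qquad |\Delta z^j|\le C_1\big(|\Delta y_j|+|\Delta\tilde z^j|\big).$$
The first inequality implies
$$\sum_j|\Delta y_j|^2\le C\Big(|\Delta y_m|^2+\sum_j|\Delta\tilde z^j|^2\Big).$$
Together with the second, this proves (c). ∎

We now choose the parameters and phases for a given data distribution. Write $y(\cdot)\in\mathbb R^k$ for the vector of heads.

**Result 6.** *Let $X,R,\eta,\ell$ be as in Result 1, with $N\ge Ck\ell^2$. Set*
$$m=\lceil5\ell\rceil,\qquad n=\Big\lfloor\frac N{4km}\Big\rfloor,\qquad \tau_0=Rn .$$
*The ladders occupy at most $N/2$ coordinates, which may be chosen freely. There are phases for which $p=\mathbb P(X\text{ is not good})\le e^{-cn}$ and*
$$\Big\|\sup_t\kappa(DS_t(X))-1\Big\|_{L^2}\le C\sqrt{\frac{\log(2km)}n},\qquad \|y(S(X))\|_{L^2}\le\frac\eta N .\tag{S1}$$

*Proof.* The number of coordinates used is $k(1+mn)\le N/2$. By enlarging the constant in the hypothesis, we can make $N$ and $n/\ell$ exceed any given absolute constant. In particular, $e^{-cn}$ is smaller than any required fixed power of $\eta/(2NR)$ or of $C_1^{-m}$.

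Choose all phases independently and uniformly in $[0,2\pi)$. For every fixed $x$, the arguments of the sines are then independent and uniform modulo $2\pi$. Hoeffding's inequality gives, for each block,
$$\mathbb P_\alpha(|\Phi|>s)\le2e^{-s^2/4},\qquad \mathbb P_\alpha(|\rho-1|>c_0)\le2e^{-c_0^2n/2}.$$
Also, $\mathbb P(|X|>Rn)\le2e^{-n}$. Union bounds and Fubini's theorem give
$$\mathbb E_\alpha\,p\le2e^{-n}+4km\,e^{-c_0^2n/4},\qquad \mathbb E_\alpha\mathbb E_XM^2\le C\log(2km).$$
By Markov's inequality, some choice of phases satisfies both bounds with an extra factor of 3. Since $km\le N$, this gives $p\le e^{-cn}$.

On the good set, Result 5(b) bounds the distortion as required. It also gives
$$|y(S(x))|\le\sqrt{kn}\,Rn\,2^{-m}\le RN^{3/2}e^{-3\ell}\le\frac\eta{2N}.$$

Everywhere, Result 5(a) gives
$$|S(x)|\le|x|+C_1RN^2 .\tag{S2}$$
Since $\|X\|_{L^4}\le CR$, the remaining inputs contribute at most $C_1^mp^{1/2}$ and $CRN^2p^{1/4}$ to the two norms in eqn. (S1). These are at most $C/\sqrt n$ and $\eta/(2N)$, respectively. ∎

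## S3 From flows to networks

**Result 7.** *Let $N\ge2$ and $\mathbb E\,e^{|X|/R}\le2$. Let $F_t$, $0\le t\le T$, be the flow of a vector field $V_t$. Assume that $V_t(x)$ is smooth in $(t,x)$ on each of finitely many closed time intervals covering $[0,T]$, and that $\sup_{t,x}\|DV_t(x)\|<\infty$. For every $\theta>0$, there is an orthogonal tanh network $f$ with*
$$\|f(X)-F_T(X)\|_{L^2}\le\theta,\qquad \epsilon_*(f)\le\Big\|\sup_t\kappa(DF_t(X))-1\Big\|_{L^2}+\theta .$$

*Proof.* A *similarity* is a map $x\mapsto\sigma Ox+b$ with $\sigma>0$ and $O$ orthogonal. A *unit* is either a similarity or a map $s'\circ\tanh\circ s$ with $s,s'$ similarities. A *chain* is a finite composition of units. Its *stages* are the compositions of its first few units.

Merging adjacent similarities turns a chain into a network of the form (1). For $l\geq2$, the matrix $J^l$ equals the Jacobian of some stage, up to a constant scalar and an orthogonal factor on the left. The matrix $J^1$ is itself a multiple of an orthogonal matrix.

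A chain *tracks* a flow on a compact set $K$ to accuracy $\theta$ if, in $C^1(K)$, it is within $\theta$ of the final map and each stage is within $\theta$ of the flow at some time.

Call a smooth autonomous field $V$ *admissible* if the following holds. For every compact $K$, every $\theta>0$, and all sufficiently small $|h|$, some chain is within $\theta|h|$ of $\mathrm{id}+hV$ in $C^1(K)$, and all its stages are within $\theta$ of the identity there.

*Step 1: admissible flows can be tracked.* Suppose that the flow of an admissible $V$ exists on $K$ up to a given positive or negative time. Take a compact neighborhood of these trajectories, and iterate the chain from the definition with a small step $h$ dividing that time.

Positions and Jacobians then follow the Euler scheme for
$$\dot x=V(x),\qquad \dot J=DV(x)J,$$
with an additional error $O(\theta|h|)$ per step. The discrete Grönwall inequality bounds the total error by $O(\theta+|h|)$. Stages inside a step add $O(\theta)$. The implied constants do not depend on $\theta$ or $h$, so any accuracy can be reached.

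*Step 2: admissible fields form a Lie algebra.* Scalar multiples, orthogonal conjugates and $C^1_{\rm loc}$ limits are admissible directly from the definition. Sums are obtained by composing the two chains.

For admissible $V$ and $W$, the commutator of their flows at time $\sqrt h$, taken in the appropriate order, equals
$$\mathrm{id}+h[V,W]+O(h^{3/2})$$
in $C^1(K)$. Here $[V,W]=(V\cdot\nabla)W-(W\cdot\nabla)V$. By Step 1, the four flows can be tracked to accuracy $h^2$, and all stages stay within $O(\sqrt h)$ of the identity. Exchanging $V$ and $W$ handles the other sign. Thus $[V,W]$ is admissible.

*Step 3: every smooth field is admissible.* Translations and rotations give the constant fields and the antisymmetric linear fields. For $\xi\in\{\pm1\}^N$, the unit
$$x\mapsto\frac{\tanh(hx+\xi)-\tanh\xi}{h\,\operatorname{sech}^2(1)}=x-h\tanh(1)\sum_i\xi_ix_i^2e_i+O(h^2)$$
shows that $\sum_i\xi_ix_i^2\partial_i$ is admissible. Subtracting two such fields gives $x_1^2\partial_1$. Its bracket with $\partial_1$ gives $x_1\partial_1$. Orthogonal conjugation and sums now give all linear fields.

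The admissible homogeneous polynomial fields of degree $q$ form a finite-dimensional space that is stable under brackets with linear fields. This space is therefore invariant under conjugation by matrices of positive determinant. If it contains $x_1^q\partial_1$, it contains $\langle a,x\rangle^qv$ whenever $\langle a,v\rangle=1$. These fields span all homogeneous fields of degree $q$.

We thus have every field of degree 2. The identity
$$x_1^{q+1}\partial_1=[x_1^q\partial_2,\ x_1x_2\partial_1]+q\,[x_1^q\partial_1,\ x_1x_2\partial_2]$$
gives all higher degrees by induction. Polynomial fields are dense in $C^1_{\rm loc}$, so every smooth field is admissible.

Approximating $V_t$ by fields that are piecewise constant in time, we conclude that $F_t$ can be tracked on any compact set to any accuracy.

*Step 4: unbounded inputs.* Let $K_0=\sup_{t,x}\kappa(DF_t(x))<\infty$. For $\Lambda\ge\max(2K_0,4R)$, let $\beta_\Lambda(x)=\Lambda\tanh(x/\Lambda)$. Choose a chain $B_\Lambda$ that tracks $F_t$ on $[-\Lambda,\Lambda]^N$ to accuracy $1/\Lambda$, and put $f_\Lambda=B_\Lambda\circ\beta_\Lambda$.

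Every stage of $f_\Lambda$ has a Jacobian of the form
$$\big(DF_t(\beta_\Lambda(x))+E\big)\,D\beta_\Lambda(x),\qquad \|E\|\le1/\Lambda .$$
Its value of $\kappa$ is at most $2K_0e^{2|x|/\Lambda}\le2K_0e^{|x|/(2R)}$, and the last expression is square integrable. Also, $|f_\Lambda(x)|\le|F_T(0)|+K_0|x|+1$.

For fixed $x$, as $\Lambda\to\infty$, we have $f_\Lambda(x)\to F_T(x)$. The largest value of $\kappa$ over the stages has upper limit at most $\sup_t\kappa(DF_t(x))$. Dominated convergence and the reverse Fatou lemma finish the proof. ∎

## S4 Proof of Result 1

We may assume $G(0)=0$, since the readout can add a constant. Take $S$ from Result 6, with the first $k$ coordinates as heads. Write points as $(y,z)\in\mathbb R^k\times\mathbb R^{N-k}$.

By Result 5(c), $G\circ S^{-1}$ is $C$-Lipschitz on the image of the good set. Kirszbraun's theorem extends it to a $C$-Lipschitz map $\tilde G:\mathbb R^N\to\mathbb R^k$. Mollify $z\mapsto\tilde G(0,z)$ to obtain a smooth $C$-Lipschitz function $\Gamma$ within $\eta/4$ of it everywhere.

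Follow $S$ by the flow
$$T_s(y,z)=(y+s\Gamma(z),\,z),\qquad 0\le s\le n^{-1/2}.$$
Everywhere, $\kappa(DT_s)\le1+C/\sqrt n$. By eqn. (S1), the concatenated flow $F_t$ satisfies
$$\Big\|\sup_t\kappa(DF_t(X))-1\Big\|_{L^2}\le C\sqrt{\frac{\log(2km)}n}\le C\sqrt{\frac{k\ell\log(2k\ell)}N}.$$

Let $A$ multiply the first $k$ coordinates by $\sqrt n$. With $(y,z)=S(x)$, the readout of the final map is $\sqrt n\,y+\Gamma(z)$. For good $x$,
$$|\Gamma(z)-G(x)|\le C|y|+\eta/4 .$$

Since $p+2e^{-n}<1$, some good point has norm at most $Rn$. Comparing with that point and using eqn. (S2) gives, for every $x$,
$$|\Gamma(z)-G(x)|\le C(|x|+RN^2).$$
The $L^2$ error of the readout is therefore at most
$$(\sqrt n+C)\frac\eta N+\frac\eta4+CRN^2p^{1/4}\le\frac\eta2,$$
when the constant in the hypothesis is large enough. Apply Result 7 with $\theta=\eta/(2\sqrt n)$. ∎

## S5 Proof of Result 2

We may assume $\epsilon(f)<\infty$. For a random vector $Z\in\mathbb R^q$ with a density, let $\mathrm{Ent}(Z)$ be its differential entropy, and put
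$$\mathcal N(Z)=\tfrac12\log\det\big(2\pi e\operatorname{Cov}Z\big)-\mathrm{Ent}(Z).$$
This is the relative entropy from the Gaussian with the same mean and covariance. By data processing, it cannot increase under a surjective affine map. We bound it in both directions.

*Upper bound.* Injectivity and the change of variables formula give
$$\mathrm{Ent}(f(X))=\mathrm{Ent}(X)+\mathbb E\log|\det J| .$$
Let $\Sigma=\operatorname{Cov}f(X)$, and let $s_i$ be the singular values of $J$. The Gaussian Poincaré inequality gives $\operatorname{tr}\Sigma\le\mathbb E\sum_is_i^2$. Since $\log\det\Sigma\le\operatorname{tr}\Sigma-N$,
$$2\,\mathcal N(f(X))\le\mathbb E\sum_i\big(s_i^2-1-2\log s_i\big).$$
On $[1/\kappa,\kappa]$, the function $s^2-1-2\log s$ is largest at $s=\kappa$, where it is at most $2(\kappa-1)^2$. Hence
$$\mathcal N(f(X))\le N\epsilon(f)^2 .\tag{S3}$$

*Lower bound.* Put $Y=A(f(X))$ and $G_i=\max(X_i,0)$. The set
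$$I=\{i:\ \|Y_i-G_i\|_{L^2}\le2\eta\}$$
has at least $3k/4$ elements. In $L^2$ modulo constants, the $G_i$ are orthogonal, with squared norm $v=\frac12-\frac1{2\pi}>\frac13$.

We choose indices from $I$ one at a time. Suppose that $j<k/2$ have been chosen, and let $E$ be the span of the corresponding $Y_i$. Then
$$\sum_{i\in I}\operatorname{dist}(G_i,E)^2\ge v(|I|-j)\ge|I|/9 .$$
So some $i\in I$ has $\operatorname{dist}(Y_i,E)\ge\frac13-2\eta\ge\frac14$, and we choose it. This produces a set $I'$ of size $\lceil k/2\rceil$ with
$$\det\operatorname{Cov}(Y_{I'})\ge16^{-|I'|}.$$
In particular, $Y_{I'}$ is the image of $f(X)$ under a surjective affine map.

For $i\in I$, we have $\mathbb E[Y_i^2\mid X_i<0]\le8\eta^2$ and $\mathbb E[Y_i^2\mid X_i>0]\le2$. Conditioning on the sign of $X_i$ lowers entropy by at most $\log2$. The Gaussian maximum entropy bound therefore gives
$$\mathrm{Ent}(Y_i)\le\log2+\tfrac14\log(2\pi e\cdot8\eta^2)+\tfrac14\log(2\pi e\cdot2)=\tfrac12\log(2\pi e\cdot16\eta).$$
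By subadditivity of entropy,
$$\mathcal N(f(X))\ge\mathcal N(Y_{I'})\ge\frac{|I'|}2\log\frac1{256\eta}\ge\frac k4\log\frac1{256\eta}.$$
Combining this with eqn. (S3) proves the result. ∎

## S6 Proof of Result 3

*Necessity.* Let $G_N(u)$ be the conditional expectation of the first $k$ outputs of $f_N$, given $(X_1,\dots,X_d)=u$. By Jensen's inequality, $G_N\to G$ in Gaussian $L^2$.

Each network is globally Lipschitz, so we may differentiate under the expectation. This gives $\|DG_N\|\le1+e_N$, where $e_N\geq0$ and $\|e_N\|_{L^2}\le\epsilon(f_N)\to0$. For unit vectors $a,b$ and a smooth, compactly supported $\varphi\ge0$,
$$-\int\langle b,G\rangle\,\partial_a\varphi=\lim_N\int\langle b,\partial_aG_N\rangle\,\varphi\le\int\varphi .$$
The distributional derivative of $G$ thus has operator norm at most 1, so $G$ has a 1-Lipschitz version.

*Sufficiency.* We may project the values of $G$ onto a large ball, mollify, and multiply by a number slightly below 1. These operations change $G$ arbitrarily little in Gaussian $L^2$. So assume that $G$ and its derivatives of every order are bounded, and that $\sup\|DG\|<1$. Fix $t_1\in(0,\pi/2)$ and $\theta>0$.

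*Step 1: complete $G$ to a nearly isometric immersion.* We use Nash's spirals [11]. The matrices $g(u)=I-DG(u)^TDG(u)$ lie in a compact set of positive definite matrices. If $p_g$ is the centered Gaussian density with covariance $g$, then
$$g=\int\xi\xi^Tp_g(\xi)\,d\xi .$$
Approximate this integral by a finite Riemann sum with nodes $\xi\in\Xi$ and weights $w_\xi>0$, uniformly over that compact set. The functions $a_\xi(u)=\sqrt{w_\xi\,p_{g(u)}(\xi)}$ are bounded together with their derivatives of every order, and we can arrange that
$$\Big\|\sum_\xi a_\xi^2\,\xi\xi^T-g\Big\|\le\theta/2 .$$

Define $H:\mathbb R^d\to\mathbb R^{k'}$, with $k'=k+2|\Xi|$, by
$$H(u)=\Big(G(u),\ \big(\lambda^{-1}a_\xi(u)\cos(\lambda\xi\cdot u),\ \lambda^{-1}a_\xi(u)\sin(\lambda\xi\cdot u)\big)_{\xi\in\Xi}\Big).$$
Then
$$DH^TDH=DG^TDG+\sum_\xi a_\xi^2\,\xi\xi^T+\lambda^{-2}\sum_\xi\nabla a_\xi\nabla a_\xi^T .$$
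Fix $\lambda$ large enough that $\|DH^TDH-I\|\le\theta$ everywhere.

*Step 2: bend $\mathbb R^d\times\{0\}$ toward this immersion.* For $0\le t\le t_1$, every point of $\mathbb R^d\times\mathbb R^{k'}$ can be written uniquely as $(u\cos t,\ H(u)\sin t+w)$. At that point, define
$$U_t=\big(-u\sin t-\chi(|w|)\,DH(u)^Tw,\ \ H(u)\cos t\big).$$
This field has bounded first and second spatial derivatives. Its flow $\Psi_t$ satisfies
$$\Psi_t(u,0)=(u\cos t,\ H(u)\sin t).$$
Along these trajectories $w=0$, and direct differentiation gives
$$DU_t=\begin{pmatrix}\tan t\,(DH^TDH-I)&-DH^T\\ DH&0\end{pmatrix}.$$
The symmetric part has norm at most $\theta\tan t_1$.

The matrices $D\Psi_t$ and their inverses are bounded and Lipschitz in the starting point. Hence
$$\sup_t\kappa(D\Psi_t(u,y))\le e^{2\theta\tan t_1}+C_H\min(1,|y|),\tag{S4}$$
where $C_H$ depends on $H$ and $t_1$ but not on $N$.

*Step 3: put the data on $\mathbb R^d\times\{0\}$.* For large $N$, apply Result 6 with $k'$ ladders, $R=2\sqrt N$ and $\eta=1$. Choose the ladders to avoid the first $d$ coordinates. Follow $S$ by $\Psi_t$, acting on those $d$ coordinates and the $k'$ heads. Call the concatenated flow $F_t$.

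As $N\to\infty$, eqn. (S1) shows that the heads of $S(X)$ tend to 0 in $L^2$, and that $\sup_t\kappa(DS_t(X))\to1$ in $L^2$. With eqn. (S4), this gives
$$\limsup_{N\to\infty}\Big\|\sup_t\kappa(DF_t(X))-1\Big\|_{L^2}\le e^{2\theta\tan t_1}-1 .$$
Since $\Psi_{t_1}$ is Lipschitz, the first $k$ heads of the final map converge in $L^2$ to $G(X_1,\dots,X_d)\sin t_1$.

Result 7 realizes the flow by a network, with arbitrarily small additional errors. A permutation, absorbed in the last weight matrix, makes these heads the first $k$ outputs. Now let $\theta\to0$, then $t_1\to\pi/2$, and finally remove the initial approximation of $G$. A diagonal choice gives the required sequence $f_N$. ∎
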